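# Optimal dividends and investment with an arbitrary claim-size distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with a Cramér–Lundberg surplus pays dividends and invests, without borrowing or short-selling, in a Black–Scholes stock whose drift is positive and smaller than the discount rate. Azcue and Muler showed that, for claims with a bounded density, the optimal value function $V$ is continuously differentiable and is a limit of values of band strategies. We treat every claim-size distribution $F$ with finite mean. We prove that a band strategy attains $V$, and we characterize all optimal strategies. The regularity can fail, and we find where. Corners of $V$ occur only at atoms of $F$. The optimal investment vanishes at $x>0$ only if $\liminf_{h\downarrow0}(F(x)-F(x-h))/\sqrt h>0$. At any given point, both conditions are also sufficient when the premium rate is large. Finally, the optimal amount invested is nondecreasing in the surplus for all parameter values if and only if $1-F$ is log-convex, and in that case a barrier strategy is optimal.

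*AMS subject classifications.* 91G05, 93E20, 49L25, 60H10.

*Key words and phrases.* Cramér–Lundberg process, dividends, constrained investment, band strategy, barrier strategy, local time, pathwise uniqueness, log-convexity.

## 1. Introduction

De Finetti (1957) proposed to value an insurance company by the largest expected present value of the dividends it can pay before ruin. In the Cramér–Lundberg model the best policy is a band strategy [Gerber (1969)], and this remains true under dynamic reinsurance [Azcue and Muler (2005)].

Azcue and Muler (2010), cited below as [AM], let the company invest a proportion of its surplus in a stock. For claims with finite mean they characterized the optimal value function $V$ as the smallest viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation. Their structural results require a bounded claim density. Under that hypothesis the optimal investment is positive at every positive surplus, $V$ is $C^1$, and $V$ is a limit of values of stationary band strategies [AM, Sections 6 and 8, Theorem 8.11]. They do not obtain a strategy that attains $V$.

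Here we remove the density hypothesis. The difficulty is that the first two conclusions become false. The optimal investment can vanish on an uncountable set of surplus levels, and $V$ can have corners. The optimal surplus then solves an equation whose diffusion coefficient is degenerate and possibly discontinuous.

Densities are also assumed in the work on ruin minimization by investment of Hipp and Plum (2000), Azcue and Muler (2009) and Belkina et al. (2014). We recall from Hipp (2004) the observation, for that problem and claims of constant size, that the insurer should leave the stock when the surplus equals the claim size. For a fixed invested proportion, Promyslov (2026) proves that the survival probability is $C^2$ when $F$ is continuous and has some finite moment. For dividends and investment in renewal models with a bounded dividend rate, Bai, Ma and Xing (2017) and Bai and Ma (2019) obtain viscosity solutions and $\varepsilon$-optimal strategies.

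Without investment, a barrier is optimal when the claim density is completely monotone [Loeffen (2008)] or log-convex [Kyprianou, Rivero and Song (2010)], and more generally when the tail is log-convex [Loeffen and Renaud (2010)]. Those proofs use scale functions of Lévy processes, which are not available here. Marciniak and Palmowski (2016) study barriers under surplus-dependent premiums, and Miao (2026) does so in renewal models, in both cases without an investment control.

We obtain three results. They assume, as in [AM], that the claims have finite mean, that the bond pays no interest, and that the stock drift $r$ and the discount rate $c$ satisfy $0<r<c$.

First, for every such claim distribution, $V$ is attained by an admissible band strategy. An admissible strategy is optimal exactly when it obeys three rules expressed in terms of the current surplus (Theorem 6.2).

Second, we locate the singularities (Theorem 5.2). Corners of $V$ lie among the atoms of $F$, and the positive zeros of the optimal investment lie in
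$$\mathcal R_F=\Big\{x>0:\ \liminf_{h\downarrow0}\frac{F(x)-F(x-h)}{\sqrt h}>0\Big\}.$$
Each atom is a corner, and each point of $\mathcal R_F$ is a zero, for all large premium rates. So the nondegeneracy found in [AM] holds for all parameter values if and only if $\mathcal R_F$ is empty.

Third, if $c-r+\beta(1-F)$ is log-convex, where $\beta$ is the claim intensity, then $V'$ is log-convex, a barrier is optimal, and the amount invested is nondecreasing (Theorem 7.1). The last property holds for all parameter values if and only if $1-F$ is log-convex (Theorem 7.2).

Section 2 states the problem and the facts taken from [AM]. Section 3 extracts regularity from the HJB equation, and Section 4 computes the loss incurred by an arbitrary strategy. Sections 5, 6 and 7 deal with singularities, bands and barriers. Section 8 contains examples. Two lemmas of stochastic calculus are proved in the Appendix.

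## 2. The stochastic control problem

Let $N$ be a Poisson process of intensity $\beta>0$, let $U_i$ be i.i.d. claims with right-continuous distribution function $F$, and let $W$ be a Brownian motion, all independent. We assume only that $F(0)=0$ and that $F$ has finite mean. The filtration is the usual augmentation of the one generated by $W$ and the claim process. Fix $p,\sigma>0$ and $c>r>0$.

A strategy $\pi=(\gamma_t,L_t)$ consists of a predictable invested proportion $\gamma_t\in[0,1]$ and an adapted, nondecreasing, left-continuous dividend process with $L_0=0$. The surplus is
$$X_t=x+pt+\int_0^t\gamma_sX_s\,(r\,ds+\sigma\,dW_s)-\sum_{i\le N_t}U_i-L_t,$$
and the ruin time is $\tau=\inf\{t:X_t<0\}$. The strategy is admissible if dividends never make the surplus negative, so that ruin occurs only at a claim. Put
$$V_\pi(x)=E\int_{[0,\tau)}e^{-ct}\,dL_t,\qquad V(x)=\sup_{\pi\text{ admissible}}V_\pi(x).$$
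Comparison with the linear equation without claims and dividends gives
$$E[X_t;\,t<\tau]\le xe^{rt}+p(e^{rt}-1)/r. \tag{2.1}$$
It also bounds every moment of $X_t1_{\{t<\tau\}}$, uniformly in $\pi$ and locally uniformly in $t$.

Let $k=c+\beta(1-F)$. For absolutely continuous $u$ define
$$M(u)(x)=(c+\beta)u(x)-\beta\int_{[0,x]}u(x-\alpha)\,dF(\alpha)=u(0)k(x)+\int_0^xk(x-s)u'(s)\,ds, \tag{2.2}$$
$$\mathcal L_\gamma u=\tfrac12\sigma^2\gamma^2x^2u''+(p+r\gamma x)u'-M(u).$$
We write $M=M(V)$ and
$$H(x,d,q)=\max_{\gamma\in[0,1]}\{\tfrac12\sigma^2\gamma^2x^2q+(p+r\gamma x)d\}.$$

The following facts are proved in [AM] without any density assumption (Propositions 2.2, 2.3 and 3.6 and Corollary 3.7). They are all that we use from that paper.

**Proposition 2.1.**

(a) *$V$ has at most linear growth, $V(x)\ge x+p/(c+\beta)$, and for $x'>x\ge0$,*
$$x'-x\le V(x')-V(x)\le\big(e^{(c+\beta)(x'-x)/p}-1\big)V(x).$$

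(b) *$V$ is a viscosity solution of the HJB equation on $(0,\infty)$. That is, $\max\{1-d,\ H(x,d,q)-M(x)\}$ is nonnegative for every second-order superdifferential $(d,q)$ of $V$ at $x$, and nonpositive for every second-order subdifferential.*

(c) *$V$ is semiconcave on compact subintervals of $(0,\infty)$.*

Separating the term $V(0)$ in the first integral of (2.2), we get
$$M=M_0-\beta V(0)F,\qquad M_0\text{ locally Lipschitz on }[0,\infty),\qquad M_0'\le(c+\beta)V'\ \text{ a.e.} \tag{2.3}$$

## 3. The Hamilton–Jacobi–Bellman equation

We first solve the equation for the second derivative. Put $\theta=r^2/(2\sigma^2)$ and
$$\eta(x,\rho)=\max_{\gamma\in[0,1]}\{r\gamma x-\tfrac12\sigma^2\gamma^2x^2\rho\},$$
so that $H(x,d,q)=d\,(p+\eta(x,-q/d))$ for $d>0$. For $x>0$, the function $\eta(x,\cdot)$ is a decreasing bijection of $\mathbb R$ onto $(0,\infty)$. Its inverse is the $C^1$ function
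$$\Psi(x,y)=\begin{cases}\theta/y,&0<y\le rx/2,\\ 2(rx-y)/(\sigma^2x^2),&y\ge rx/2.\end{cases}$$
Note that $\Psi(x,y)\le\theta/y$ and that $\Psi(x,y)$ has the sign of $rx-y$. When $\eta(x,\rho)=y$, the maximizer $\gamma$ is unique and $\gamma x=\min\{x,2y/r\}$.

Let $v$ be the right derivative of $V$ on $(0,\infty)$. By Proposition 2.1, $1\le v\le(c+\beta)V/p$. Moreover $v$ is right-continuous and locally of bounded variation, and the singular part of $dv$ is nonpositive. Define
$$y(x)=\frac{M(x)}{v(x)}-p,\qquad a(x)=\min\Big\{x,\frac{2y(x)}r\Big\},\qquad\gamma^*(x)=\frac{a(x)}x,$$
$$\mathcal C=\{v>1\},\qquad\mathcal D=\{v=1\},\qquad\mathcal B=\{x\in\mathcal D:y(x)>rx\},\qquad\mathcal Z=\{y=0\}.$$
The formula for $\gamma^*$ is the one found in [AM] for bounded densities. The function $a$ will be the optimal amount invested. Set $\rho(x)=\Psi(x,y(x))$ on $\mathcal C\setminus\mathcal Z$, and $\rho=0$ elsewhere.

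The next proposition confines the lack of regularity of $V$ to $\mathcal Z$.

**Proposition 3.1.** *The following hold on $(0,\infty)$.*

(a) *$y\ge0$, the set $\mathcal Z$ has Lebesgue measure zero, and $v'\le-v\Psi(x,y)$ a.e.*

(b) *$v(x)=\min\{v(x-),M(x)/p\}$. If $v$ jumps at $x$, then $x\in\mathcal Z$ and $x$ is an atom of $F$. The functions $v$, $y$ and $a$ are right-continuous, lower semicontinuous and locally of bounded variation. In particular $\mathcal D$ and $\mathcal Z$ are relatively closed.*

(c) *$y(x)\ge rx$ on $\mathcal D$. Hence $a(x)=x$ on $\mathcal D$, and $\mathcal Z\subset\mathcal C$.*

(d) *$v$ is locally Lipschitz off $\mathcal Z$, and $v'=-\rho v$ a.e.*

*Proof.* (a) At almost every $x$, $V$ is twice differentiable, and the supersolution inequality reads $\eta(x,-v'/v)\le y$. So $y>0$ and $-v'/v\ge\Psi(x,y)$ a.e. Right-continuity gives $y\ge0$ everywhere.

(b) Suppose $v(x)<d<v(x-)$. Then $d>1$, and $(d,q)$ is a superdifferential at $x$ for every $q$. Thus $H(x,d,q)\ge M(x)$. Letting $q\to-\infty$ and then $d\downarrow v(x)$ gives $pv(x)\ge M(x)$, so $y(x)=0$. Also $M(x-)\ge pv(x-)>M(x)$, so $x$ is an atom by (2.3). Since $v\le M/p$ everywhere, the formula for $v(x)$ follows.

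At a continuity point of $v$, the function $y$ can only jump downward, by (2.3). At a jump of $v$ it vanishes. So $y(x)\le y(x-)$ always, and the remaining assertions follow.

(c) If $v(x)=1$ and $y(x)<rx$, then by (a) and right-continuity $v$ is strictly decreasing just to the right of $x$. This contradicts $v\ge1$.

(d) On a compact interval disjoint from $\mathcal Z$, $V$ is differentiable and $y$ is bounded away from zero. Let $(d,q)$ be a superdifferential at a point $x$ of this interval, so that $d=v(x)$. If $d>1$, the subsolution inequality gives $q\ge-v\Psi(x,y)\ge-K$, with $K$ depending only on the interval. If $d=1$, then $q\ge0$, because $V(x+h)-V(x)\ge h$ for $h>0$.

Thus $V''\ge-K$ in the viscosity sense, and $V$ is semiconvex. Being also semiconcave, it has a Lipschitz derivative. On $\mathcal C$ the two viscosity inequalities give $v'=-v\Psi(x,y)$ a.e., and on $\mathcal D$ we have $v'=0$ a.e. ∎

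The set $\mathcal O=\{x>0:y(x)>rx\}$ is open and disjoint from $\mathcal Z$. The function $v$ is nondecreasing on each of its components, and $v'\le0$ a.e. outside it. This has two consequences.

**Lemma 3.2.** *The set $\mathcal B\setminus\operatorname{int}\mathcal D$ is countable, and $v$ has bounded variation on $(0,T)$ for every $T$.*

*Proof.* If $x>0$ belongs to $\mathcal B$, then $v$ is nondecreasing near $x$, so $v=1$ on a left neighborhood of $x$. Hence $x$ lies in $\operatorname{int}\mathcal D$ or is the right endpoint of one of its components.

Let $(l,l')$ be a component of $\mathcal O\cap(0,T)$ with $l>0$. Then $y(l)=rl$ and $y(l'-)\ge rl$, so by (2.3),
$$v(l'-)-v(l)\le\frac{M(l'-)-M(l)}{p+rl}\le\frac{c+\beta}p\big(V(l')-V(l)\big). \tag{3.1}$$
At most one component has $l=0$, and on it $v$ is monotone and bounded. So the bounded function $v$ has finite positive variation on $(0,T)$. ∎

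We define $v(0)$ and $y(0)$ as right limits, put $a(0)=0$ and $\gamma^*(0)=1$, and regard the four sets above as subsets of $[0,\infty)$. Interiors are taken in $\mathbb R$.

## 4. A verification identity

We use the following facts about a càdlàg semimartingale $Y$ with summable jumps [Protter (2005), Section IV.7]. Let $A$ be its continuous finite-variation part. Its local times $\ell^z_t$ have a version that is right-continuous in $z$ with left limits, and for Borel $f\ge0$,
$$\int_0^tf(Y_s)\,d\langle Y^c\rangle_s=\int f(z)\ell_t^z\,dz,\qquad\ell^z_t-\ell^{z-}_t=2\int_0^t1_{\{Y_s=z\}}\,dA_s. \tag{4.1}$$
The Meyer–Itô formula for differences of convex functions holds with left derivatives and $\ell^z$, or with right derivatives and $\ell^{z-}$. By the local times of a surplus we mean those of $X_{t+}1_{\{t<\tau\}}$.

The next identity measures how far a strategy falls short of a supersolution.

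**Proposition 4.1.** *Let $u\ge0$ be absolutely continuous on $[0,\infty)$, with a right-continuous derivative $u'\ge1$ of bounded variation on bounded intervals. Assume that $u$ and $u'$ have at most linear growth, that $du'=u''dx-\nu$ on $(0,\infty)$ with $\nu\ge0$ singular, and that $\max_\gamma\mathcal L_\gamma u\le0$ a.e. Then, for every admissible $\pi$,*
$$u(x)-V_\pi(x)=E[I_1+I_2+I_3],$$
*where the following three terms are nonnegative:*
$$I_1=-\int_0^\tau e^{-ct}\mathcal L_{\gamma_t}u(X_t)\,dt,$$
$$I_2=\int_0^\tau e^{-ct}(u'(X_t)-1)\,dL^c_t+\sum_{t<\tau}e^{-ct}\int_{X_{t+}}^{X_t}(u'(z)-1)\,dz,$$
$$I_3=\frac12\int\nu(dz)\int_0^\tau e^{-ct}\,d\ell_t^{z-}.$$
*Here $L^c$ is the continuous part of $L$. The integrand of $I_1$, with its sign, is nonnegative for a.e. $t$.*

*Proof.* By (4.1), for any Lebesgue null set $S$,
$$\gamma_tX_t=0\quad\text{for a.e. }t<\tau\text{ such that }X_t\in S. \tag{4.2}$$
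Also $\mathcal L_0u=pu'-M(u)\le0$ everywhere, by right-continuity. This proves the assertion on $I_1$. The other two signs are clear.

Extend $u$ affinely to the negative axis, apply the Meyer–Itô formula before $\tau$, and compensate the claim jumps of $u(X_{t+})1_{\{t<\tau\}}$. Writing $I_j(t)$ for the terms accumulated up to time $t$, we find that
$$e^{-ct}u(X_{t+})1_{\{t<\tau\}}+\int_{[0,t]\cap[0,\tau)}e^{-cs}dL_s+I_1(t)+I_2(t)+I_3(t)$$
equals $u(x)$ plus a Brownian integral and a compensated Poisson integral. Both are martingales, by the growth assumptions and the moment bounds of Section 2.

Take expectations and let $t\to\infty$. The first term tends to zero by (2.1), since $c>r$. The others converge monotonically. ∎

By Section 3, the proposition applies to $u=V$, with $u''=-\rho v$ and with $\nu$ carried by $\mathcal Z\setminus\{0\}$. We use it first at the two ends of the half-line. The argument for large surpluses follows [AM, Lemma A.6].

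**Proposition 4.2.** *We have $y(0)=0$, that is, $pv(0)=(c+\beta)V(0)$. Moreover $[p/(c-r),\infty)\subset\mathcal B$.*

*Proof.* Suppose $y(0)>0$. Then $y(x)\ge rx+\delta$ on some $[0,\varepsilon]$, with $\delta>0$. There $v$ is nondecreasing, and $v'\ge2\delta/(\sigma^2x^2)$ a.e. on $\mathcal C$. As $x^{-2}$ is not integrable at zero, we have $v=1$ on $[0,\varepsilon]$ after reducing $\varepsilon$. So $-\mathcal L_\gamma V\ge\delta$ on this interval for all $\gamma$.

By Proposition 4.1 and (2.1), every strategy starting from zero then satisfies
$$V(0)-V_\pi(0)\ge\delta\int_0^\infty e^{-ct}P(t<\tau,\,X_t\le\varepsilon)\,dt\ge\delta\int_0^\infty e^{-ct}\Big(e^{-\beta t}-\frac{p(e^{rt}-1)}{r\varepsilon}\Big)^+dt.$$
The right side is positive and independent of $\pi$, which contradicts the definition of $V$.

Now let $\bar x=p/(c-r)$. Put $u=V$ on $[0,\bar x]$ and $u(x)=V(\bar x)+x-\bar x$ beyond. For $x\ge\bar x$ we have $M(u)(x)\ge cu(x)>cx\ge p+rx$. So Proposition 4.1 applies to $u$ and gives $V\le u$. Since $v\ge1$, also $V\ge u$. Hence $v=1$ and $y>rx$ on $[\bar x,\infty)$. ∎

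## 5. Corners and zeros of the optimal investment

Off $\mathcal Z$ we have $dy=dM/v+(p+y)\rho\,dx$. By (2.3) and $\rho\le\theta/y$,
$$dy\le\Big(c+\beta+\theta+\frac{p\theta}y\Big)dx-\frac{\beta V(0)}v\,dF\qquad\text{on }(0,\infty)\setminus\mathcal Z. \tag{5.1}$$
This resembles the real Loewner equation driven by $F$, for which the exponent $1/2$ is known to be critical [Marshall and Rohde (2005), Lind (2005)]. We use no result of that theory.

By (5.1), $d(y^2)=(y(x)+y(x-))\,dy\le K\,dx$ on bounded sets off $\mathcal Z$; the jumps of $y$ only contribute negative terms. Integrating from the last zero of $y$ before $x$, we get
$$a(x)^2\le K_z(x-z)\qquad\text{for }z\in\mathcal Z,\ z\le x\le z+1. \tag{5.2}$$

We also need the behavior of $V$ for large premium rates.

**Lemma 5.1.** *Fix $F,\beta,c,r$ and $T$. As $p\to\infty$, uniformly in $x\in[0,T]$ and $\sigma>0$,*
$$\frac{pv(x)}{V(0)}=k(x)+O(1/p),\qquad y(x)=O(1),\qquad\int_0^T\rho^-\,dx=O(1/p).$$

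*Proof.* By Proposition 2.1(a), $V(T)-V(0)=V(0)\,O(1/p)$. So (2.2) gives $k\le M/V(0)\le k+O(1/p)$.

If $x\notin\mathcal O$, then $v(x)\ge M(x)/(p+rx)$. If $x$ lies in a component of $\mathcal O$ with left endpoint $l$, then $v(x)\ge v(l)=M(l)/(p+rl)$. This includes $l=0$, by Proposition 4.2. Since $k$ is nonincreasing, in all cases
$$\frac{V(0)k(x)}{p+rx}\le v(x)\le\frac{M(x)}p.$$
As $k\ge c$, the first two estimates follow. For the third, sum (3.1), which now holds also for $l=0$, and divide by the lower bound for $v$. ∎

We can now describe the singularities.

**Theorem 5.2.** *Let $z>0$.*

(a) *If $z$ is not an atom of $F$, then $V$ is differentiable at $z$. If $z$ is an atom, then $V'(z+)<V'(z-)$ for all sufficiently large $p$, the other parameters being fixed.*

(b) *If $z\notin\mathcal R_F$, then $a(z)>0$. If $z\in\mathcal R_F$, then $a(z)=0$ for all sufficiently large $p$, the other parameters being fixed.*

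(c) *$V$ has a Lipschitz derivative near $z$ if and only if $a(z)>0$.*

*Consequently, $V\in C^1(0,\infty)$ for all parameter values if and only if $F$ is continuous, and $V\in C^{1,1}_{\rm loc}(0,\infty)$ for all parameter values if and only if $\mathcal R_F=\emptyset$.*

*Proof.* (a) The first assertion is in Proposition 3.1(b). The second follows from Lemma 5.1, since $k(z)<k(z-)$ at an atom.

(b) Suppose $y(z)=0$. We show that $z\in\mathcal R_F$. Atoms belong to $\mathcal R_F$, so assume that $F$ is continuous at $z$. Then $y$ is continuous at $z$, and $v'\le-\theta/y$ a.e. near $z$. For $x<z$ close to $z$,
$$M(x)-M(z)=v(x)y(x)+p\big(v(x)-v(z)\big)\ge y(x)+p\theta\int_x^z\frac{ds}{y(s)}.$$
By (2.3), the left side is at most $\omega(z-x)$, where $\omega(h)=Kh+\beta V(0)(F(z)-F(z-h))$ is increasing. Hence $y\le\omega(h)$ on $[z-h,z]$. The same inequality at $x=z-h$ then gives $\omega(h)\ge p\theta h/\omega(h)$. Therefore
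$$\liminf_{h\downarrow0}\frac{F(z)-F(z-h)}{\sqrt h}\ge\frac{\sqrt{p\theta}}{\beta V(0)}>0.$$

Conversely, suppose $F(z)-F(z-h)\ge b\sqrt h$ for $0<h\le\delta$, with $b>0$ and $\delta<z$. By Lemma 5.1 there is $A>0$ such that $\beta V(0)/v\ge Ap$ on $[0,z]$ for all large $p$. Assume $y(z)>0$, and put $\psi(s)=\frac12Abp\sqrt{z-s}$.

Let $x$ be the infimum of those $x'\in[z-\delta,z]$ for which $y>\psi$ on $[x',z]$. By lower semicontinuity, $h=z-x>0$. The interval $(x,z]$ does not meet $\mathcal Z$, and integrating (5.1) over it gives
$$y(x)\ge y(z)+Abp\sqrt h-(c+\beta+\theta)h-\frac{4\theta}{Ab}\sqrt h.$$
Once $Abp/2\ge(c+\beta+\theta)\sqrt\delta+4\theta/(Ab)$, this implies $y(x)>\psi(x)$. Lower semicontinuity then forces $x=z-\delta$. Thus $y(z-\delta)>\frac12Abp\sqrt\delta$, which contradicts Lemma 5.1 for large $p$.

(c) If $a(z)>0$, use Proposition 3.1(d). If $a(z)=0$, then $y(z+)=0$, so $v'=-\theta v/y$ is essentially unbounded to the right of $z$. ∎

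## 6. Band structure of the optimal strategy

We define band strategies by rules that involve only the current surplus and that make sense for any number of bands.

**Definition 6.1.** An admissible strategy is a *band strategy* if, almost surely:

1. $\gamma_tX_t=a(X_t)$ for a.e. $t<\tau$.
2. Dividends are paid only in $\mathcal D$. That is, $\int_0^\tau1_{\mathcal C}(X_t)\,dL^c_t=0$, and $[X_{t+},X_t]\subset\mathcal D$ at every jump time $t<\tau$ of $L$.
3. $X_{t+}\notin\operatorname{int}\mathcal D$ for all $t<\tau$.

Thus nothing is paid in $\mathcal C$. From a component of $\operatorname{int}\mathcal D$ the surplus is paid down at once to the left endpoint, which then acts as a reflecting barrier.

We construct such a strategy by the classical device of penalization. Let $g(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus\operatorname{int}\mathcal D)\}$. Let $\pi^n$ be the stationary strategy that invests $a(X_{t-})$ and pays dividends at rate $ng(X_t)$. Since $g=0$ on $\mathcal Z$, Lemma A.2, applied between consecutive claims, shows that $\pi^n$ is well defined and admissible.

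**Theorem 6.2.** *Let $F$ be any claim-size distribution with finite mean, and let $x\ge0$.*

(a) *An admissible strategy is optimal if and only if it satisfies rules 1 and 2 and, almost surely, $X_t\notin\mathcal B$ for a.e. $t<\tau$.*

(b) *A band strategy exists, and every band strategy is optimal. Moreover $V_{\pi^n}(x)\to V(x)$.*

*Proof.* (a) Apply Proposition 4.1 to $V$. We have
$$-\mathcal L_\gamma V(x)=v(x)\big[y(x)-r\gamma x+\tfrac12\sigma^2\gamma^2x^2\rho(x)\big].$$
On $\mathcal C\setminus\mathcal Z$ this vanishes exactly when $\gamma x=a(x)$. On $\mathcal D$ it vanishes exactly when $\gamma x=a(x)$ and $x\notin\mathcal B$. On $\mathcal Z$, by (4.2), only $\gamma x=0=a(x)$ matters, and then it vanishes. So $I_1=0$ is equivalent to rule 1 together with the condition on $\mathcal B$.

Since $\mathcal D$ is closed, $I_2=0$ is equivalent to rule 2.

Finally, assume rules 1 and 2 and let $z\in\mathcal Z\setminus\{0\}$. Then $z\in\mathcal C$, so $dL^c$ does not charge $\{X_t=z\}$. Lemma A.1 gives $\ell^{z-}=0$, and $I_3=0$ by Fubini's theorem.

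(b) A band strategy spends no time in $\operatorname{int}\mathcal D$. The set $\mathcal B\setminus\operatorname{int}\mathcal D$ is countable and $a>0$ on it, so by (4.2) no time is spent there either. By (a), every band strategy is optimal. We prove existence in three steps.

*Step 1: the limit strategy.* Let $X^n,L^n,\tau^n$ correspond to $\pi^n$. By Lemma A.2, $\tau^{n+1}\le\tau^n$ and $X^{n+1}\le X^n$ up to time $\tau^{n+1}$. Each $\tau^n$ is a claim time or is infinite. So, almost surely, $\tau^n$ equals its limit $\tau$ for all large $n$.

For finite $t\le\tau$ let $\hat X_t$ be the decreasing limit of $X^n_t$. Since $a$ is right-continuous, $a(X^n_t)\to a(\hat X_t)$ for $t<\tau$, and $a(X^n_t)\le X^0_t$. Therefore the integrals $\int_0^{t\wedge\tau}a(X^n_s)(r\,ds+\sigma\,dW_s)$ converge locally uniformly in probability, and almost surely along a subsequence. Along this subsequence $\hat L_t=\lim L^n_{t\wedge\tau}$ exists for all $t$, and
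$$\hat X_t=x+pt+\int_0^ta(\hat X_s)(r\,ds+\sigma\,dW_s)-\sum_{i\le N_t}U_i-\hat L_t,\qquad t\le\tau.$$

The process $\hat L$ is predictable and nondecreasing. Put $L_0=0$, $L_t=\hat L_{t-}$ and $X=\hat X+\hat L-L$. The set $\{\hat L\ne L\}$ is predictable with countable sections. Since $N$ has compensator $\beta t$, this set almost surely contains no claim time.

Hence $X\ge\hat X\ge0$ before $\tau$, and $X_\tau=\hat X_\tau<0$ if $\tau<\infty$. With $\gamma_t=\gamma^*(X_{t-})$ for $t\le\tau$, the strategy $\pi=(\gamma,L)$ is admissible, has surplus $X$ and ruin time $\tau$, and satisfies rule 1.

*Step 2: rule 3.* We have $nE\int_0^{\tau^n}e^{-ct}g(X^n_t)\,dt=V_{\pi^n}(x)\le V(x)$. By Fatou's lemma, $g(X_t)=0$ for a.e. $t<\tau$. So $g(X_{t+})=0$ for all $t<\tau$, which is rule 3. As above, rules 1 and 3 imply that $X$ spends no time in $\mathcal B$.

*Step 3: optimality.* Let $\varphi(x)=(y(x)-rx)1_{\mathcal D}(x)$. This function is nonnegative, has at most linear growth and vanishes off $\mathcal B$. Also $\limsup\varphi(x_n)\le\varphi(x)$ when $x_n\downarrow x$. Each $\pi^n$ satisfies rules 1 and 2, so the proof of (a) gives
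$$V(x)-V_{\pi^n}(x)=E\int_0^{\tau^n}e^{-ct}\varphi(X^n_t)\,dt.$$
The integrands are dominated by $Ke^{-ct}(1+X^0_t)1_{\{t<\tau^0\}}$, which is integrable by (2.1). The reverse Fatou lemma and Step 2 give $V_{\pi^n}(x)\to V(x)$.

On the other hand, $V_{\pi^n}(x)=c\int_0^\infty e^{-ct}E L^n_{t\wedge\tau^n}\,dt$, and
$$0\le L^n_{t\wedge\tau^n}\le x+pt+\int_0^{t\wedge\tau^n}a(X^n_s)(r\,ds+\sigma\,dW_s).$$
For each $t$, the right side is bounded in $L^2$ uniformly in $n$, and its mean is at most $Ke^{rt}$. Uniform integrability and dominated convergence give $V_{\pi^n}(x)\to V_\pi(x)$ along the subsequence. So $\pi$ is optimal, and by (a) it satisfies rule 2. ∎

## 7. Barrier strategies and monotone investment

We now give a condition under which there is only one band. The log-convexity of $V'$ below is the counterpart, with controlled investment, of a property of scale functions proved by Loeffen and Renaud (2010). Dividing a convolution equation by its log-convex kernel is an old device; see de Bruijn and Erdős (1953).

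**Theorem 7.1.** *Assume that $\kappa=c-r+\beta(1-F)$ is log-convex on $[0,\infty)$. Then $V'$ is nonincreasing and log-convex, and $a$ is nondecreasing. Moreover $\mathcal D=[x_*,\infty)$ for some $x_*\le p/(c-r)$, so it is optimal to invest $a(X_{t-})$ and to pay out all surplus above $x_*$. Finally, $x_*>0$ if and only if*
$$p\beta F'(0+)>(c+\beta)(c+\beta-r),$$
*where $F'(0+)=\infty$ is allowed.*

*Proof.* The function $F$ is absolutely continuous, and locally Lipschitz on $(0,\infty)$. So $\mathcal Z=\{0\}$ by Theorem 5.2, and $v$ is absolutely continuous on bounded intervals by Lemma 3.2. The function $h=-\kappa'/\kappa$, taken with the right derivative, is nonincreasing and right-continuous, with $h(0)\le\infty$.

Fix $\lambda\ge0$ and put $w=v'+\lambda v$. We show that $w$ is first nonpositive and then nonnegative.

*Step 1: an identity.* Let $Q(x)=p+\eta(x,\lambda)$ and
$$\Phi=M-Qv=v\,(y-\eta(\cdot,\lambda)).$$
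On $\mathcal C$ we have $y=\eta(x,\rho)$ and $w=v(\lambda-\rho)$, so $\Phi$ and $w$ have the same sign. On $\mathcal D\setminus\{0\}$ we have $w=\lambda$ a.e. and $\Phi\ge0$, strictly if $\lambda>0$. Hence, almost everywhere,
$$\Phi<0\iff w<0,\qquad\qquad\Phi\le0\implies w\le0. \tag{7.1}$$

We have $Q'=r-j$, where $j(x)=\min\{r,\sigma^2\lambda x\}$. By (2.2), $M-rV=V(0)\kappa+\kappa*v$. Differentiating, we get
$$\Phi'+\lambda\Phi+Qw=\Theta:=G+S\quad\text{a.e.}, \tag{7.2}$$
where
$$G(x)=\kappa(x)\big[v(0)+(\lambda-h(x))V(0)\big]+\int_0^x\kappa(x-s)w(s)\,ds,\qquad S=jv+r\lambda V.$$
The function $\Theta$ is right-continuous, possibly with $\Theta(0)=-\infty$. Also $S\ge0$ and $S'\ge jw$ a.e.

*Step 2.* We claim that if $\Phi(x_1)=0$, $\Theta(x_1)\ge0$ and $w\le0$ a.e. on $(0,x_1)$, then $w\ge0$ a.e. on $(x_1,\infty)$.

For $s\le x_1\le x$, log-convexity gives $\kappa(x-s)/\kappa(x)\le\kappa(x_1-s)/\kappa(x_1)$ and $h(x)\le h(x_1)$. Therefore
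$$G(x)\ge\frac{\kappa(x)}{\kappa(x_1)}G(x_1)+\int_{x_1}^x\kappa(x-s)w(s)\,ds.$$
Since $\kappa(x)\le\kappa(x_1)$ and $S(x_1)\ge0$, it follows that
$$\Theta(x)\ge\frac{\kappa(x)}{\kappa(x_1)}\Theta(x_1)+\int_{x_1}^x[\kappa(x-s)+j(s)]\,w(s)\,ds\ge-(c+\beta)J(x),$$
where $J(x)=\int_{x_1}^xw^-$. By (7.1) and (7.2), $(\Phi^-)'+pw^-\le(c+\beta)J$ a.e. on $(x_1,\infty)$. Integration gives $pJ(x)\le(c+\beta)\int_{x_1}^xJ$, and Gronwall's lemma gives $J=0$.

*Step 3.* By Proposition 4.2, $\Phi(0)=0$ and $\Phi>0$ for large $x$. Let $x_1=\sup\{x:\Phi\le0\text{ on }[0,x]\}$. Then $\Phi(x_1)=0$, and $w\le0$ a.e. on $(0,x_1)$.

If $\Theta(x_1)<0$, then (7.1) and (7.2) give $\Phi'<0$ a.e. on $\{\Phi>0\}\cap(x_1,x_1+\varepsilon)$ for some $\varepsilon>0$. So $\Phi\le0$ on this interval, contrary to the choice of $x_1$. Hence Step 2 applies.

*Step 4: conclusions.* For $\lambda=0$ we find that $v$ is first nonincreasing and then nondecreasing. Since $v\ge1$ and $v=1$ on $[p/(c-r),\infty)$, it is nonincreasing throughout, and $\mathcal D=[x_*,\infty)$.

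So $\log v(x)+\lambda x$ is quasi-convex for $\lambda<0$, as well as for $\lambda\ge0$. Choosing $\lambda$ to equalize its values at two given points shows that $\log v$ is convex. Thus $\rho$ is nonnegative and nonincreasing on $(0,\infty)$. It follows that $a(x)=\min\{x,r/(\sigma^2\rho(x))\}$, with $r/0=\infty$, is nondecreasing. The optimality of the barrier is Theorem 6.2(b).

For the last assertion take $\lambda=0$, so that
$$\Theta(0)=V(0)\big[(c+\beta-r)(c+\beta)/p-\beta F'(0+)\big].$$
If $\Theta(0)\ge0$, Step 2 with $x_1=0$ shows that $v$ is nondecreasing, so $x_*=0$. If $x_*=0$, then $\Phi\ge0=\Phi(0)$ and $\Phi'=\Theta$, so $\Theta(0)\ge0$. ∎

The monotonicity of the investment characterizes the distributions with decreasing failure rate.

**Theorem 7.2.** *Fix $F$ and $\beta$. The following are equivalent.*

(a) *$1-F$ is log-convex.*

(b) *$v$ is log-convex for all $p,\sigma>0$ and $c>r>0$.*

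(c) *$a$ is nondecreasing for all $p,\sigma>0$ and $c>r>0$.*

*Proof.* A sum of log-convex functions is log-convex, so (a) implies (b) and (c) by Theorem 7.1. For the converses it suffices to show that $k=c+\beta(1-F)$ is log-convex for every $c>0$, and then to let $c\downarrow0$. Under (b) this follows from Lemma 5.1.

Assume (c). Since $\mathcal Z$ is null and $a$ is nondecreasing, $\mathcal Z=\{0\}$. So $\log v(x)-\log v(1)=-\int_1^x\rho$ for $x>0$. The function
$$\tilde\rho(x)=\frac r{\sigma^2a(x)}=\max\Big\{\rho(x),\frac r{\sigma^2x}\Big\}$$
is nonincreasing, and $0\le\tilde\rho-\rho\le r/(\sigma^2x)+\rho^-$.

Let $p$ and $\sigma$ tend to infinity. By Lemma 5.1, the convex functions $-\int_1^x\tilde\rho$ converge pointwise to $\log k(x)-\log k(1)$. Hence $k$ is log-convex. ∎

## 8. Examples and final remarks

We first illustrate Theorem 5.2.

**Example 8.1.** If $F$ has a locally square-integrable density on $(0,\infty)$, then $\mathcal R_F=\emptyset$ by the Cauchy–Schwarz inequality. The same holds for the middle-thirds Cantor distribution, which is Hölder of order $\log2/\log3>1/2$. In these cases $a>0$ and $V'$ is locally Lipschitz on $(0,\infty)$. By Proposition 3.1(d), $V$ is also $C^2$ on $\mathcal C\setminus\{0\}$.

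The exponent 2 cannot be lowered. The distribution $F(x)=1-\sqrt{1-x}$ on $[0,1]$ has a density in $L^s$ for all $s<2$, and $\mathcal R_F=\{1\}$. For large $p$ the company holds no stock at surplus 1, and $V''$ is unbounded near that point.

**Example 8.2.** Let $F$ be the law of $\sum_{i\ge1}3\varepsilon_i4^{-i}$, with independent fair digits $\varepsilon_i\in\{0,1\}$. If all the even digits of $x$ equal 1, then $F(x)-F(x-4^{1-2i})\ge4^{-i}$ for all $i$. So $\mathcal R_F$ is uncountable. By Theorem 5.2(b), $\mathcal Z$ is uncountable for some integer $p$, although $V$ is $C^1$.

For exponential claims, [AM, Example 9.1] computes the invested proportion numerically for one set of parameters. Its shape can be determined in general.

**Proposition 8.3.** *If $F(x)=1-e^{-\zeta x}$ and $x_*>0$, then $\gamma^*=1$ near $0$ and near $x_*$, and $\gamma^*$ is first nonincreasing and then nondecreasing on $(0,x_*)$.*

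*Proof.* On $(0,x_*)$ put $s(x)=x\rho(x)>0$ and $q(x)=y(x)/x=\eta(1,s(x))<r$. Since $\rho$ is nonincreasing and integrable, $s(0+)=0$, so $q(0+)=r$. Also $q(x_*)=r$, by continuity and Proposition 3.1(c). As $\gamma^*=\min\{1,2q/r\}$, it remains to show that $q$ is quasi-convex.

By (2.2), $M'+\zeta M=(c+\beta)v+c\zeta V$. Together with $v'=-v\Psi(x,y)$, this shows that $M$, $v$ and $q$ are $C^2$ on $(0,x_*)$. Differentiate the identity and substitute $M=(p+xq)v$. At a point where $q'=0$, and hence $s'=0$, the result is
$$\frac{x^3q''}s=\Gamma(x,s):=-p(s+1)+\big(m(s)+\zeta p-c-\beta\big)x+\zeta\,\frac{c-m(s)}s\,x^2,$$
where $m(s)=(1-s)\eta(1,s)$.

The $C^1$ function $m$ equals $(1-s)(r-\sigma^2s/2)$ for $s\le r/\sigma^2$, and $\theta/s-\theta$ beyond. So it is convex and decreasing, with $m(0)=r<c$. Thus $(c-m(s))/s$ is positive and decreasing, and $\Gamma$ is decreasing in $s$. In $x$, the function $\Gamma$ is a convex quadratic that is negative at zero.

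If $q$ were not quasi-convex, it would have a local maximum $x_2$ with a smaller value somewhere to its left. Since $q(0+)=r$, it would then have a local minimum $x_1<x_2$ with $q(x_1)<q(x_2)$, that is, $s(x_1)>s(x_2)$. From $\Gamma(x_1,s(x_1))\ge0$ we get $\Gamma(x_2,s(x_2))\ge\Gamma(x_2,s(x_1))>0$. So $q''(x_2)>0$, a contradiction. ∎

For general $F$ we do not claim that the number of bands is finite, or that the optimal strategy is unique. Theorem 6.2(a) does show that all optimal strategies use the same investment rule.

## Appendix: Technical lemmas

### Lemmas for Theorem 6.2

Put $a=0$ on $(-\infty,0)$. The first lemma says that the optimal investment produces no local time on $\mathcal Z$.

**Lemma A.1.** *Let $z\in\mathcal Z$. Let $Y$ be a semimartingale with summable jumps such that $d\langle Y^c\rangle_t\le\sigma^2a(Y_t)^2dt$. Suppose that its continuous finite-variation part $A$ satisfies $1_{\{Y=z\}}dA\ge0$. Then $\ell^z=\ell^{z-}=0$.*

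*Proof.* By (4.1) and (5.2),
$$\int_z^{z+1}\frac{\ell^x_t}{x-z}\,dx\le\sigma^2K_zt.$$
Right-continuity in $x$ forces $\ell_t^z=0$. Then $0\le\ell^{z-}_t=-2\int_0^t1_{\{Y_s=z\}}dA_s\le0$. ∎

For the second lemma we use the local time method of Le Gall (1983), which extends a theorem of Nakao (1972); see also Revuz and Yor (1999), Section IX.3. The result we need is as follows. Suppose that two continuous processes solve equations with the same Brownian motion, bounded drifts and the same diffusion coefficient. If this coefficient has bounded variation and a positive lower bound, then the local time at zero of their difference vanishes. Our coefficient has no such lower bound, so $\mathcal Z$ needs a separate argument.

**Lemma A.2.** *Let $g:\mathbb R\to[0,1]$ be 1-Lipschitz and vanish on $\mathcal Z\cup(-\infty,0]$. For $n\ge0$ and $x\ge0$, the equation*
$$d\xi_t=\big(p-ng(\xi_t)\big)dt+a(\xi_t)(r\,dt+\sigma\,dW_t),\qquad\xi_0=x,$$
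*has a unique strong solution, which is nonnegative. If $\xi$ and $\xi'$ are the solutions for $(n,x)$ and $(n',x')$, with $n\ge n'$ and $x\le x'$, then $\xi\le\xi'$.*

*Proof.* By Girsanov's theorem on each finite horizon, we may take $B_t=W_t+rt/\sigma$ to be the Brownian motion. The equation becomes $d\xi=(p-ng(\xi))dt+\sigma a(\xi)dB$. Solutions are nonnegative, because $d\xi=p\,dt$ on the negative axis.

*Comparison.* Let $\xi,\xi'$ be solutions as in the statement, on any filtered space and with the same $B$. Let $\Lambda$ be the local time at zero of $\Delta=\xi-\xi'$.

On a compact interval in $(0,\infty)\setminus\mathcal Z$, the function $a$ has bounded variation and a positive lower bound. By Le Gall's result and localization, $\Lambda$ is constant while both solutions stay in such an interval. Using countably many intervals and rational starting times, we see that $d\Lambda$ is carried by $\{t:\xi_t=\xi_t'\in\mathcal Z\}$.

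By Tanaka's formula, $Y=\max\{\xi,\xi'\}$ satisfies
$$dY_t=b_t\,dt+\sigma a(Y_t)\,dB_t+\tfrac12d\Lambda_t,$$
where $b$ is bounded and $b_t=p$ when $Y_t\in\mathcal Z$. So Lemma A.1 applies to $Y$ at every point of $\mathcal Z$.

Let $I=(l,l')$ be a component of $[0,\infty)\setminus\mathcal Z$, and put $f_I(x)=(x-l)^+-(x-l')^+$, omitting the second term if $l'=\infty$. The local times of $Y$ at the endpoints vanish, so
$$f_I(Y_t)-f_I(Y_0)=\int_0^t1_I(Y_s)\,dY_s.$$
Because $\mathcal Z$ has measure zero, $\sum_If_I(x)=x$ for $x\ge0$. Summing over $I$, by dominated convergence for stochastic integrals, we obtain
$$0=\int_0^t1_{\mathcal Z}(Y_s)\,dY_s=p\int_0^t1_{\mathcal Z}(Y_s)\,ds+\tfrac12\Lambda_t.$$
Hence $\Lambda=0$. Tanaka's formula now gives
$$E\Delta_t^+=E\int_0^t1_{\{\Delta_s>0\}}\big(n'g(\xi_s')-ng(\xi_s)\big)ds\le n'\int_0^tE\Delta_s^+\,ds.$$
So $\Delta^+=0$. This proves the comparison and, as a special case, pathwise uniqueness.

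*Existence.* Let $a_j$ be mollifications of $a$, and put $\bar a(x)=a(x-)$. If $x_j\to x$, then all limit points of $a_j(x_j)$ lie in $[a(x),\bar a(x)]$. Let $\xi^j$ solve the equation with coefficient $a_j$.

The $a_j$ have uniform linear growth. So the pairs $(\xi^j,\langle\xi^j\rangle)$ are tight, with all moments bounded on bounded time intervals. By Skorokhod's representation, we may assume that a subsequence converges locally uniformly to a pair $(\xi,R)$. Then $\xi_t-x-\int_0^t(p-ng(\xi_s))ds$ is a continuous martingale with quadratic variation $R$. Fatou's lemma gives
$$\sigma^2a(\xi_t)^2\,dt\le dR_t\le\sigma^2\bar a(\xi_t)^2\,dt.$$

The set $\{a\ne\bar a\}$ is countable. By (4.1), $dR$ does not charge the times that $\xi$ spends in it, and then neither does the measure on the left. Therefore $dR_t=\sigma^2a(\xi_t)^2dt$, and $\xi$ is a weak solution on an extension of the space.

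Weak existence and pathwise uniqueness for every starting point give a strong solution that depends measurably on the starting point. This is the Yamada–Watanabe theorem in the form of Kallenberg (2002), Theorem 21.14. ∎
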